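# SMOOTHING WITHOUT LOCAL HARM: SUPEREFFICIENCY AND THE CRITICAL NEIGHBORHOOD SIZE

Claude

*Autonomous unpublished manuscript*

A smoother can be worse than the raw data on part of its domain. We ask on how small a neighborhood this can be ruled out, for all locations and all functions at once. For $n$ independent Gaussian observations with known variance, consider estimators whose risk never exceeds that of the data on any run of at least $L$ consecutive points. Their smallest possible normalized risk at a given parameter is shown to be $\exp\{-(1-\log 2)L/2+o(L)\}$, uniformly in $n\ge L$. This is also the exponent when only one run is protected. However, no nontrivial rule of short range meets the constraints.

In the white noise model with $n$ cells, the guarantee is compatible with the minimax rate over a bounded Hölder class of order $\alpha$ when $L/\log n$ stays above $4\alpha/\{(2\alpha+1)(1-\log 2)\}$, and incompatible when it stays below. For $L=\lceil 6.6\log n\rceil$ and large $n$, any estimator can be modified to carry the guarantee. Over bounded Hölder classes this costs a vanishing fraction of the sample and an error of smaller order than the minimax rate.

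**1. Introduction.** The risk of a function estimator can be examined at many scales. Cai and Low (2005) proposed to do so through the neighborhood risk

$$
R(\hat f,f;I)=\frac1{|I|}\,E_f\int_I(\hat f(x)-f(x))^2\,dx, \tag{1}
$$

where $I$ is an interval and the observation is

$$
Z_n(t)=\int_0^t f(x)\,dx+n^{-1/2}B^*(t),\qquad 0\le t\le 1, \tag{2}
$$

with $B^*$ a standard Brownian motion. They showed that the length of $I$ governs how superefficient a rate optimal estimator over a Hölder class can be. They also showed that the BlockJS estimator of Cai (1999) is nearly rate optimal for all lengths. Conflicts between local and global rates are studied further in Cai, Low and Zhao (2007).

These results concern smooth functions. The James–Stein rule on which BlockJS is modeled was designed for another purpose: with a suitable constant it is never worse than the data, whatever the parameter may be. It is natural to ask whether this property can hold on all neighborhoods together.

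Divide $[0,1]$ into $n$ equal cells and set

$$
Y_i=n\{Z_n(i/n)-Z_n((i-1)/n)\}=\theta_i+z_i,\qquad 1\le i\le n. \tag{3}
$$

Here $\theta_i$ is the mean of $f$ on the $i$th cell and the $z_i$ are independent $N(0,1)$, as in regression with $n$ observations. Let $\hat f^0$ be the unsmoothed estimator, equal to $Y_i$ on the $i$th cell. A *grid interval* is a union of consecutive cells. We call $\hat f$ *$L$-safe* if

$$
R(\hat f,f;I)\le R(\hat f^0,f;I) \tag{4}
$$

for every $f\in L^2[0,1]$ and every grid interval $I$ of at least $L$ cells. No constant factor or remainder is allowed in (4). The question of this paper is how small $L$ can be for a good smoother.

For a single loss much is known. Stein (1981) and Li and Hwang (1984) shrink the data toward a smoother, and the latter paper combines minimaxity with good behavior at smooth functions. George (1986) treats several shrinkage targets. Such global guarantees allow large risks on small sets of coordinates, a concern that goes back to Efron and Morris (1972).

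Improvement under a whole class of quadratic losses was studied by Brown (1975) and Shinozaki (1980). For example, the rule $(1-a/\|Y\|^2)Y$ with $0<a\le 2(L-2)$ is $L$-safe. But it removes at most a fraction $4L/n$ of the risk at the origin, so it hardly smooths when $L=o(n)$. We know of no earlier estimator which is both consistent and $L$-safe with $L=o(n)$.

In Section 2 the best degree of superefficiency of an $L$-safe estimator is found, with the sharp exponent. It is also shown there that block rules of short range cannot be safe. Section 3 gives the construction. It averages over all unions of long intervals, using the exponential weights of Leung and Barron (2006), and is damped by an energy envelope of unbounded range. In Section 4 the construction is applied to an arbitrary function estimator, which yields the critical neighborhood size and safe adaptive estimators. Section 5 discusses two variations, and proofs are collected in Section 6.

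**2. Superefficiency of safe estimators.** We first work in the model (3), with $\theta\in\mathbb R^n$ unrestricted. A *window* is a set of consecutive indices, and $y_W$ is the restriction of $y$ to $W$. For a step function with values $\hat\theta_i$ on the cells, (4) reads

$$
E_\theta\|\hat\theta_W-\theta_W\|^2\le |W|\quad\text{for all }\theta\text{ and all windows with }|W|\ge L. \tag{5}
$$

We call such a $\hat\theta$ $L$-safe as well. Since $|W|$ is the minimax risk on $W$, a safe estimator is exactly minimax for all these losses simultaneously.

2.1. *The degree of superefficiency.* Let

$$
\rho_n(L)=\inf\{n^{-1}E_0\|\hat\theta\|^2:\ \hat\theta\text{ is }L\text{-safe}\},\qquad \Gamma=\frac{1-\log 2}{2}=0.1534\ldots.
$$

By translation the origin may be replaced by any other point.

THEOREM 1. *There is an absolute constant $C$ such that for all $3\le L\le n$,*

$$
\exp\{-\Gamma L-C\sqrt{L\log L}\}\le\rho_n(L)\le CL^{21}e^{-\Gamma L}. \tag{6}
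$$

Thus a reduction of risk by a factor $B\to\infty$ requires $L\ge(1+o(1))\Gamma^{-1}\log B$, and this length suffices however large $n$ is.

The constant has a simple origin. On a single window of $L$ points, the positive-part James–Stein rule with constant $2(L-2)$ is minimax. At the origin it is nonzero with probability $e^{-\Gamma L+o(L)}$. The lower bound in (6) also uses only one window at a time. The main content of Theorem 1 is that all the overlapping windows can be protected with no loss in the exponent.

2.2. *Failure of block rules.* One might hope to prove the upper bound by applying James–Stein rules to disjoint or sliding blocks. The next result excludes this.

THEOREM 2. *Let $3\le L\le n$, let $\hat\theta(Y)$ be $L$-safe, and let $J$ be a window of $L-2$ points. Let $\xi$ be independent of $z$, with independent $N(0,1)$ coordinates on $J$ and zeros elsewhere. If $Y=\theta+T\xi+z$, then*

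$$
\lim_{T\to\infty}\ \sup_\theta E\|\hat\theta(Y)-Y\|^2=0. \tag{7}
$$

*In particular, if $v\in\mathbb R^n$ and $\langle v,\hat\theta(y)-y\rangle$ does not depend on $y_J$, then it vanishes almost everywhere.*

So sufficiently violent oscillation on one short stretch forces a safe estimator to stop smoothing everywhere. If each $\hat\theta_i$ uses only observations within distance $r$ of $i$, and $n\ge 2r+2L$, then the only safe choice is $\hat\theta=Y$.

Likewise, consider a rule which acts separately on blocks of coefficients of an orthogonal wavelet transform of $Y$. If it is safe, it must leave unchanged every block whose basis vectors all vanish on the same $L-2$ consecutive points. This applies to horizontal and vertical blocks and to every choice of threshold.

The number $L-2$ cannot be lowered. Let $A$ consist of the indices congruent to $1$, $2$ or $3$ modulo $L$. Multiply $Y_A$ by $1-1/(1+\|Y_A\|^2)$ and leave the other coordinates alone. Each window of $L$ points contains three points of $A$, so this rule is $L$-safe by (15) below. Its correction to $Y$ ignores runs of $L-3$ observations.

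**3. Construction of safe estimators.** Let $\mathcal W$ be the family of windows with $L\le|W|<2L$. Every longer window is a disjoint union of members of $\mathcal W$, so (5) needs to be checked only on $\mathcal W$.

3.1. *An energy envelope.* Theorem 2 shows that large observations must be felt at every distance. It turns out that their influence may decay exponentially. For $\Lambda>0$ define

$$
S_i(y)=\max\Big\{4L,\ \max_{V\in\mathcal W}e^{-d(i,V)/\Lambda}\|y_V\|^2\Big\}, \tag{8}
$$

where $d(i,V)=\min_{j\in V}|i-j|$. This already gives a gain at the smallest possible window size which does not vanish as $n$ grows.

THEOREM 3. *Let $n\ge3$ and take $L=3$, $\Lambda=40$ and $\hat\theta_i=(1-1/S_i(Y))Y_i$. There is an absolute constant $c>0$ such that for every $\theta$ and every window with $|W|\ge3$,*

$$
\frac1{|W|}E_\theta\|\hat\theta_W-\theta_W\|^2\le 1-\frac{c}{1+\|\theta\|_\infty^2}.
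$$

No gain is possible for $L\le2$, since $Y$ is admissible in dimensions one and two [Stein (1956)].

3.2. *Averaging over unions of windows.* To reach the exponent $\Gamma$, the data are allowed to choose the blocks. For a window $B$, let $\mathcal K(B)$ be the family of subsets of $B$, including the empty set, all of whose maximal runs have at least $L$ points. Given $\lambda>0$, put

$$
x(K)=\sum_{i\in K}(y_i^2-\lambda),\qquad
\pi_B(K)=\frac{e^{x(K)/4}}{\sum_{K'\in\mathcal K(B)}e^{x(K')/4}},\qquad
q_i^B=\pi_B\{K:i\notin K\}. \tag{9}
$$

One may think of $K$ as the set of observations to be kept. Then $q_i^B$ is the weight in favor of discarding the $i$th observation.

Now let $L\ge1500$ and choose

$$
\Lambda=L^2,\qquad \kappa=\frac{20\log L}{L}\le 0.1,\qquad \lambda=\frac{2(1-\kappa)}{1+\kappa}.
$$

For $t\in\mathbb Z$ let $B_t=\{t+1,\dots,t+L^2\}\cap\{1,\dots,n\}$. Define

$$
q_i=\frac1{L^2}\sum_{t:\,i\in B_t}q_i^{B_t},\qquad u_i=\frac{4L}{S_i},\qquad
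\delta_i(y)=(1-\kappa u_i)(1-u_i^2q_i)\,y_i. \tag{10}
$$

The weights $q_i$ remove the noise at a cost of order $\log L$ on each window of $\mathcal W$. The mild James–Stein factor $1-\kappa u_i$ pays this cost. Where the data are too large for it to do so, the factor $u_i^2$ turns the selection off.

THEOREM 4. *Let $1500\le L\le n$ and let $\delta$ be given by* (10).

(i) *If $m:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $|\partial_i m_j|\le L^{-5}$ for all $i,j$, then $m(Y)+\delta(Y-m(Y))$ is $L$-safe.*

(ii) *For an absolute constant $C$ and every $i$,*

$$
E\sup\{\delta_i(y)^2:\ |y_j|\le|z_j|+L^{-1}\text{ for all }j\}\le CL^{21}e^{-\Gamma L}. \tag{11}
$$

**4. Safe adaptive estimation.** We return to the model (2). Let $F(\alpha,M)$ be the class of functions on $[0,1]$ with

$$
\|f\|_\infty\le M,\qquad |f^{(k)}(x)-f^{(k)}(y)|\le M|x-y|^{\alpha-k},
$$

where $k$ is the largest integer below $\alpha$. This is the Hölder class of Cai and Low (2005) with a bound on $f$ added. Its minimax integrated risk is of order $n^{-2\alpha/(2\alpha+1)}$.

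Theorem 4 permits shrinkage toward any sufficiently stable estimator. Stability can be produced by averaging over a little added noise, so no regularity need be assumed in the next result.

THEOREM 5. *Let $1500\le L\le7\log n$ and $n'=\lfloor n(1-1/\log n)\rfloor$. For every estimator $\tilde f$ based on $Z_{n'}$ there is an $L$-safe estimator $\hat f$ based on $Z_n$ with the following property. For all $\alpha,M>0$, all $f\in F(\alpha,M)$ and all grid intervals $I$, of any length,*

$$
R(\hat f,f;I)^{1/2}\le R(\tilde f,f;I)^{1/2}+C\{(L^{21}e^{-\Gamma L})^{1/2}+n^{-\min(\alpha,1)}\}, \tag{12}
$$

*where $C$ depends only on $\alpha$ and $M$. The estimator $\hat f$ does not depend on $\alpha$, $M$ or $I$.*

The critical neighborhood size now follows. Put

$$
\tau_\alpha=\frac{4\alpha}{(2\alpha+1)(1-\log2)}. \tag{13}
$$

COROLLARY 1. *Let $1\le L_n\le n$.*

(i) *If $\limsup L_n/\log n<\tau_\alpha$, then for any $L_n$-safe estimators $\hat f_n$ and every continuous $f$,*

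$$
n^{2\alpha/(2\alpha+1)}R(\hat f_n,f;[0,1])\to\infty .
$$

(ii) *If $\liminf L_n/\log n>\tau_\alpha$, then there are $L_n$-safe estimators $\hat f_n$ with*

$$
\limsup_{n\to\infty}\ n^{2\alpha/(2\alpha+1)}\sup_{f\in F(\alpha,M)}R(\hat f_n,f;[0,1])<\infty .
$$

The critical length $\tau_\alpha(\log n)/n$ is far below the usual bandwidth $n^{-1/(2\alpha+1)}$. Moreover $\tau_\alpha<1/\Gamma=6.517\ldots$ for all $\alpha$, so one length serves every smoothness. In particular the rates obtained for BlockJS in Theorem 4 of Cai and Low (2005) can be combined with (4).

COROLLARY 2. *Fix $r>0$. There are estimators $\hat f_n$, which are $\lceil6.6\log n\rceil$-safe for all large $n$, with the following property. Let $0<\alpha<r$, $M>0$, $0<x_0<1$ and $c_n=d_nn^{-1/(2\alpha+1)}\to0$. Write $a_n=(\log n)^{1/(2\alpha+1)}$ and $b_n=(\log n)(\log\log n)$. Then*

$$
n^{\frac{2\alpha}{2\alpha+1}}\sup_{f\in F(\alpha,M)}R(\hat f_n,f;[x_0-c_n,x_0+c_n])=
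\begin{cases}
O(a_n^{2\alpha}),& d_n=O(a_n),\\
O(b_n/d_n),& d_n/a_n\to\infty,\ d_n/b_n\to0,\\
O(1),& \liminf d_n/b_n>0.
\end{cases} \tag{14}
$$

**5. Discussion.** The requirement (5) can be relaxed by allowing a fixed inflation of risk. For $\beta\ge1$ define $\rho_n(L,\beta)$ as before, with $\beta|W|$ on the right of (5), and let

$$
\Gamma(\beta)=\tfrac12\{\beta-\log(1+\beta)\}.
$$

PROPOSITION 1. *For fixed $\beta\ge1$, $\log\rho_n(L,\beta)=-\Gamma(\beta)L+O(\sqrt{L\log L})$ as $L\to\infty$, uniformly in $n\ge L$.*

The equation $\Gamma(\beta)=1$ says that $1+\beta=4.50524\ldots$, which is the threshold constant of BlockJS. That constant therefore has an extremal meaning among all estimators. If the risk at one parameter is to be $n^{-1+o(1)}$, the smallest inflation that can be guaranteed on windows of $\log n$ points is $3.50524\ldots$.

One may instead strengthen (5) by protecting all sets of $L$ indices. The answer then changes completely.

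PROPOSITION 2. *Let $2\le L\le n$. If $E_\theta\|\hat\theta_W-\theta_W\|^2\le L$ for all $\theta$ and all sets $W$ of $L$ indices, then $n^{-1}E_0\|\hat\theta\|^2\ge\exp(-4-e^4L^2/n)$.*

For arbitrary sets, consistency at even one point thus requires $L/\sqrt n\to\infty$. For windows it requires only $L\to\infty$.

All the results use Gaussian noise of known level. The numerical constants in Section 3.2 have not been optimized, and Theorem 5 should be read as an asymptotic statement. The order of the second term in the exponent in (6) remains open.

**6. Proofs.** The letter $C$ stands for constants whose value may change. We use the identity of Stein (1981): if $g$ is locally Lipschitz, and $g$ and its derivatives grow at most polynomially, then $\hat\theta=Y-g(Y)$ satisfies

$$
E_\theta(\hat\theta_i-\theta_i)^2=1+E_\theta D_i(Y),\qquad D_i=g_i^2-2\partial_ig_i. \tag{15}
$$

6.1. *Preparatory results.* The first two lemmas describe the ingredients of (10).

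LEMMA 1. *The envelope* (8) *satisfies $S_i\ge\|y_W\|^2$ whenever $i\in W\in\mathcal W$, and $y_j^2\le S_j\le e^{|i-j|/\Lambda}S_i$ for all $i,j$. It is locally Lipschitz, and almost everywhere*

$$
0\le y_i\partial_iS_i\le2y_i^2,\qquad \sum_j|\partial_jS_i|\le\sqrt{8LS_i}.
$$

PROOF. The first assertions follow from (8) and the triangle inequality. Almost everywhere, the gradient of a maximum of finitely many polynomials equals the gradient of one which attains the maximum. That polynomial is either constant or of the form $w\|y_V\|^2$ with $w\le1$ and $|V|<2L$. Both bounds follow, the second by the Cauchy–Schwarz inequality. □

LEMMA 2. *Let $H=4\log(4L^4)$ and $i\in B$. The weights* (9) *have the following properties.*

(i) *$\partial_iq_i^B=-\frac12y_iq_i^B(1-q_i^B)$ and $|\partial_jq_i^B|\le\frac18|y_j|1\{j\in B\}$.*

(ii) *If $W\in\mathcal W$ and $W\subset B$, then $\sum_{j\in W}q_j^B(y_j^2-\lambda)\le H$.*

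(iii) *$1-q_i^B\le\sum_V e^{x(V)/4}$, the sum being over windows $V\ni i$ with $|V|\ge L$.*

PROOF. For $j\in B$, the derivative $\partial_jq_i^B$ is $-y_j/2$ times the covariance of $1\{i\in K\}$ and $1\{j\in K\}$ under $\pi_B$. This gives (i).

For (ii), the key fact is that $K\cup W\in\mathcal K(B)$ whenever $K\in\mathcal K(B)$. By Jensen's inequality,

$$
\sum_{j\in W}q_j^B(y_j^2-\lambda)=\sum_K\pi_B(K)\,x(W\setminus K)
\le4\log\sum_K\pi_B(K)e^{x(W\setminus K)/4}=4\log\sum_K\pi_B(K\cup W).
$$

The set $W\setminus K$ has at most two runs. Indeed, three runs would be separated by two complete runs of $K$, and these contain at least $2L>|W|$ points. There are at most $2L^2$ subwindows of $W$, counting the empty one, so $W\setminus K$ takes at most $4L^4$ values. Since $K$ is determined by $K\cup W$ and $W\setminus K$, the last sum is at most $4L^4$.

Finally, deleting a maximal run $V$ from $K$ leaves a member of $\mathcal K(B)$, and for fixed $V$ this operation is one-to-one. So $V$ is a maximal run of $K$ with probability at most $e^{x(V)/4}$, which gives (iii). □

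The next lemma is a constrained risk bound in the spirit of Brown and Low (1996). In Lemmas 3 and 4 estimators may be randomized.

LEMMA 3. *Let $3\le L\le n$ and $1\le\beta\le\beta_0$. Suppose $E_\theta\|\hat\theta_W-\theta_W\|^2\le\beta L$ for all $\theta$ and all windows of $L$ points. Then, with $C$ depending only on $\beta_0$,*

$$
n^{-1}E_0\|\hat\theta\|^2\ge\exp\{-\Gamma(\beta)L-C\sqrt{L\log L}\}.
$$

PROOF. Fix a window $W$ of $L$ points. Put $r=\sqrt{\beta L}$ and $\mathcal A=\{\|\hat\theta_W\|\ge1\}$. If $\|\theta_W\|\ge r+2$, the loss off $\mathcal A$ is at least $(r+1)^2$. Hence

$$
P_\theta(\mathcal A)\ge1-\frac{r^2}{(r+1)^2}\ge\frac1{r+1}.
$$

Give $\theta$ independent $N(0,\beta)$ coordinates on $W$ and zeros elsewhere, and let $Q$ be the resulting law of the data. The prior probability of $\|\theta_W\|\ge r+2$ is at least $P\{\chi_L^2\ge(\sqrt L+2)^2\}$. By the central limit theorem this is bounded below by an absolute constant $c_0>0$. Thus $Q(\mathcal A)\ge2e^{-t}$, where $t=\log\{2(r+1)/c_0\}\le C\log L$.

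Under $Q$ the variable $X=\|Y_W\|^2/(1+\beta)$ is $\chi^2_L$, and

$$
dP_0/dQ=(1+\beta)^{L/2}e^{-\beta X/2}.
$$

By Lemma 1 of Laurent and Massart (2000), $Q\{X>L+2\sqrt{Lt}+2t\}\le e^{-t}$. Therefore

$$
E_0\|\hat\theta_W\|^2\ge P_0(\mathcal A)\ge\exp\{-t-\Gamma(\beta)L-\beta(\sqrt{Lt}+t)\}.
$$

Sum this over $\lfloor n/L\rfloor\ge n/(2L)$ disjoint windows. □

LEMMA 4. *Let $X\sim N(t,I_d)$ with $d\le2$. For every $\varepsilon>0$ there is an $\eta>0$ such that $\sup_tE_t\|\hat t-t\|^2\le d+\eta$ implies $\sup_tE_t\|\hat t-X\|^2\le\varepsilon$.*

PROOF. Otherwise, after translation, there are estimators $\hat t_k$ with maximum risk at most $d+1/k$ and $E_0\|\hat t_k-X\|^2>\varepsilon$. The estimator $E\{(\hat t_k+X)/2\mid X\}$ has risk at most $d+1/k$ everywhere. By the parallelogram law its risk at zero is at most $d+1/k-\varepsilon/4$.

These estimators are bounded in $L^2(P_0)$. By weak compactness and Mazur's lemma, some sequence of convex combinations of their tails converges almost everywhere. By convexity and Fatou's lemma, the limit has risk at most $d$ everywhere and at most $d-\varepsilon/4$ at zero. This contradicts the admissibility of $X$ for $d\le2$ [Stein (1956)]. □

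6.2. *Proof of the main results.* We begin with Theorem 4, on which the sharp upper bounds rest.

PROOF OF THEOREM 4. *Part* (i). Write $g(y)=y-\delta(y)$. Then $g_i=\gamma_iy_i$, where

$$
\gamma_i=p_i+(1-p_i)s_i,\qquad p_i=u_i^2q_i,\qquad s_i=\kappa u_i .
$$

All these quantities lie in $[0,1]$. Almost everywhere,

$$
\partial_j\gamma_i=(1-s_i)u_i^2\,\partial_jq_i+\{2(1-s_i)u_iq_i+(1-p_i)\kappa\}\,\partial_ju_i, \tag{16}
$$

and the expression in braces lies in $[0,3]$.

We first bound $D_i=\gamma_i^2y_i^2-2\gamma_i-2y_i\partial_i\gamma_i$. Lemma 2(i) and the concavity of $q(1-q)$ give $-2y_i\partial_iq_i\le y_i^2q_i(1-q_i)$. Lemma 1 gives $0\le-y_i\partial_iu_i\le2u_iy_i^2/S_i$. Since $1-q_i\le1-p_i$,

$$
-2y_i\partial_i\gamma_i\le(1-s_i)p_i(1-p_i)y_i^2+12u_iy_i^2/S_i .
$$

Also

$$
\gamma_i^2+(1-s_i)p_i(1-p_i)=p_i+(1-p_i)s_i^2+p_i(1-p_i)s_i(1-s_i)\le(1+\kappa)p_i+s_i^2,
$$

and $\gamma_i\ge(1-\kappa)p_i+s_i$. By the choice of $\lambda$,

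$$
D_i\le(1+\kappa)p_i(y_i^2-\lambda)+s_i^2y_i^2-2s_i+12u_iy_i^2/S_i. \tag{17}
$$

Fix $W\in\mathcal W$ and put $u=\max_{i\in W}u_i\le1$. Lemma 1 shows that

$$
u\|y_W\|^2\le4L,\qquad u_i\ge ue^{-2/L}\quad(i\in W).
$$

At most $L^2$ of the blocks $B_t$ contain $W$, and fewer than $4L$ meet $W$ without containing it. Use Lemma 2(ii) for the former and the trivial bound $\|y_W\|^2$ for the latter. This gives

$$
\sum_{i\in W}q_i(y_i^2-\lambda)\le H+4\|y_W\|^2/L .
$$

Since $0\le u^2-u_i^2\le4u^2/L$, $\lambda\le2$ and $|W|<2L$,

$$
\sum_{i\in W}p_i(y_i^2-\lambda)
=u^2\sum_{i\in W}q_i(y_i^2-\lambda)+\sum_{i\in W}(u^2-u_i^2)q_i(\lambda-y_i^2)\le u(H+32).
$$

The remaining three terms in (17) have sums over $W$ at most $4\kappa^2Lu$, $-2\kappa Le^{-2/L}u$ and $12u$. Now $\kappa\le0.1$, $2e^{-2/L}-4\kappa\ge1.5$ and $\kappa L=20\log L$. Hence

$$
\sum_{i\in W}D_i\le u\{1.1(H+32)+12-30\log L\}\le u(54-12\log L)\le-u. \tag{18}
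$$

Next we bound the whole gradient of $g_i$. The weight $q_i$ depends only on the $y_j$ with $|j-i|<L^2$, and for these $y_j^2\le eS_i$. From (16), Lemmas 1 and 2(i), and the bounds $\gamma_i\le2u_i$ and $|y_i|\le\sqrt{S_i}$,

$$
\sum_j|\partial_jg_i|\le2u_i+\tfrac14\sqrt e\,L^2u_i^2S_i+3\sqrt{8L}\,u_i\le2L^3u_i. \tag{19}
$$

Thus $g$ is Lipschitz. It is also bounded, because $|g_i|\le2u_i\sqrt{S_i}\le4\sqrt L$. Combining (18) and (19), we have almost everywhere

$$
\sum_{i\in W}\Big\{g_i^2-2\partial_ig_i+2L^{-5}\sum_j|\partial_jg_i|\Big\}\le-u+8u/L\le0. \tag{20}
$$

The left side of (20) is convex in $g$ and its derivatives. It is therefore nonpositive everywhere when $g$ is replaced by a mollification $g^\varepsilon$. For $G(y)=g^\varepsilon(y-m(y))$, the chain rule and the assumption on $m$ give $\sum_{i\in W}(G_i^2-2\partial_iG_i)\le0$. By (15), $Y-G(Y)$ is $L$-safe. As $g^\varepsilon\to g$ uniformly, so is

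$$
Y-g(Y-m(Y))=m(Y)+\delta(Y-m(Y)).
$$

*Part* (ii). If $S_i=4L$, then $u_i=1$. Hence

$$
\delta_i(y)^2\le y_i^2\big(1-q_i+1\{S_i>4L\}\big).
$$

If $S_i>4L$, some $V\in\mathcal W$ has $\|y_V\|^2/4>L+d(i,V)/L$. Together with Lemma 2(iii) this yields

$$
\delta_i(y)^2\le y_i^2\Big\{\sum_{V\ni i,\ |V|\ge L}e^{x(V)/4}+\sum_{V\in\mathcal W}e^{\|y_V\|^2/4-L-d(i,V)/L}\Big\}. \tag{21}
$$

The right side increases in each $y_j^2$. On the set in (11), $y_j^2\le v_j:=(1+1/L)z_j^2+2/L$, and

$$
\mu:=Ee^{v_j/4}=\sqrt2\,(1-1/L)^{-1/2}e^{1/(2L)}\le\sqrt2\,e^{2/L}.
$$

Moreover $E\{v_i\exp(\sum_{j\in V}v_j/4)\}\le C\mu^{|V|}$ for every $V$. At most $\ell$ windows of length $\ell$ contain $i$, and $\sum_{V\in\mathcal W}e^{-d(i,V)/L}\le4L^2$. So the left side of (11) is at most

$$
C\sum_{\ell\ge L}\ell\,(\mu e^{-\lambda/4})^\ell+CL^2\mu^{2L}e^{-L}.
$$

Since $\lambda\ge2-4\kappa$, we have $\mu e^{-\lambda/4}\le e^{-\Gamma+\kappa+2/L}\le e^{-0.05}$. The first term is thus at most $CLe^{-\Gamma L+\kappa L}=CL^{21}e^{-\Gamma L}$. The second is at most $CL^2e^{-2\Gamma L}$. □

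PROOF OF THEOREM 1. The lower bound is Lemma 3 with $\beta=1$. For $L\ge1500$ the upper bound is Theorem 4 with $m=0$. For smaller $L$ it follows from $\rho_n(L)\le1$ on enlarging $C$. □

PROOF OF THEOREM 2. Put $\vartheta=\theta+T\xi$ and $e_i=E(\hat\theta_i-\vartheta_i)^2-1$. Averaging (5) over $\xi$ gives $\sum_{i\in W}e_i\le0$ for every window of $L$ points. All limits below are as $T\to\infty$, uniformly in $\theta$.

For $i\in J$ the posterior mean of $\vartheta_i$ is $\vartheta_i^*=Y_i-(Y_i-\theta_i)/(1+T^2)$, and

$$
e_i=E(\hat\theta_i-\vartheta_i^*)^2-\frac1{1+T^2}\ge-o(1). \tag{22}
$$

Call an index $i$ *rigid* if $E(\hat\theta_i-Y_i)^2\to0$. For a rigid index, $e_i\to0$.

Suppose $W$ is a window of $L$ points, $D\subset W\setminus J$ has one or two points, and each index of $W\setminus D$ is rigid or lies in $J$. Then $\sum_{i\in D}e_i\le o(1)$. Fix the coordinates of $\theta$ outside $D$. The observations outside $D$ are independent of $Y_D$, and their law does not involve $\theta_D$. So $\hat\theta_D$ is a randomized estimator of $\theta_D$ from $Y_D$, and Lemma 4 shows that the indices of $D$ are rigid.

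Apply this first to a window $W\supset J$ of $L$ points, with $D=W\setminus J$. Then slide $W$ one step at a time in either direction, taking for $D$ the entering index. It follows that every index outside $J$ is rigid.

Returning to the first window and using (22), we get $E(\hat\theta_i-\vartheta_i^*)^2\to0$ for $i\in J$. As $E(\vartheta_i^*-Y_i)^2=1/(1+T^2)$, these indices are rigid too. This proves (7).

If $\langle v,\hat\theta(y)-y\rangle$ does not depend on $y_J$, its second moment does not depend on $T$. By (7) that moment is zero. □

PROOF OF THEOREM 3. Let $W\in\mathcal W$, so that $3\le|W|\le5$, and put $S=\min_{i\in W}S_i$. Lemma 1 gives $\|y_W\|^2\le S\le S_i\le e^{0.1}S$ for $i\in W$. For $g_i=y_i/S_i$,

$$
\sum_{i\in W}D_i\le\sum_{i\in W}\Big(\frac{5y_i^2}{S_i^2}-\frac2{S_i}\Big)\le\frac{5-2e^{-0.1}|W|}{S}\le-0.14\sum_{i\in W}\frac1{S_i}.
$$

Bounding the maximum in (8) by a sum shows that $E_\theta S_i\le C(1+\|\theta\|_\infty^2)$. The result follows from (15), Jensen's inequality and addition over disjoint windows. □

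PROOF OF THEOREM 5. Let $\bar f$ be the step function with values $\theta_i$. The process $Z_n$ is equivalent to the pair $(Y,U)$, where $U(t)=Z_n(t)-\int_0^t\hat f^0$. The process $U$ is independent of $Y$, and its law depends only on $f-\bar f$.

*Construction.* Put $\sigma^2=n/n'-1$, so that $1/\log n\le\sigma^2\le1$. Add to $Z_n$ an independent Brownian motion multiplied by $\sigma n^{-1/2}$. The resulting process has the law of $Z_{n'}$. Its decomposition on the same $n$ cells is

$$
(Y',U')=(Y+\sigma\zeta,\ U+U''),
$$

where $\zeta\sim N(0,I_n)$, and $\zeta$, $U''$ and $Z_n$ are independent. Apply $\tilde f$ to this process, and let $\tilde\theta_j(Y',U')$ be the mean of the result on the $j$th cell.

Let $k=\lceil\sqrt n\rceil$ and $\varepsilon=(\log n)^{-8}$. Partition the indices into windows of between $k$ and $2k$ points, and let the matrix $A$ replace each coordinate by the mean over its window. Let $\theta_j^c$ be the point of $[(AY')_j-\varepsilon,(AY')_j+\varepsilon]$ nearest to $\tilde\theta_j$. Then $\theta_j^c=(AY')_j+h_j(Y',U')$ with $|h_j|\le\varepsilon$. Define

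$$
m_j(y,U)=(Ay)_j+E_{\zeta,U''}\,h_j(y+\sigma\zeta,U+U''),
$$

so that $m_j(Y,U)=E(\theta_j^c\mid Z_n)$. Let $\hat f$ be the step function with values $\hat\theta=m+\delta(Y-m)$, where $m=m(Y,U)$.

*Safety.* For fixed $U$, the function $m_j$ is smooth in $y$. Differentiating the Gaussian density gives

$$
|\partial_im_j|\le k^{-1}+\varepsilon/\sigma\le n^{-1/2}+(\log n)^{-15/2}\le L^{-5},
$$

because $1500\le L\le7\log n$. Theorem 4(i), applied conditionally on $U$, gives (5). For the grid interval $I$ corresponding to $W$,

$$
R(\hat f,f;I)=\frac1{|W|}E\|\hat\theta_W-\theta_W\|^2+\frac1{|I|}\int_I(f-\bar f)^2. \tag{23}
$$

The same formula holds for $\hat f^0$, with first term equal to one. Hence (4) holds.

*Risk.* Let $f\in F(\alpha,M)$ and $a=\min(\alpha,1)$. Then $|f(x)-f(y)|\le C|x-y|^a$, so

$$
\|f-\bar f\|_\infty\le Cn^{-a},\qquad \|A\theta-\theta\|_\infty\le Cn^{-a/2}.
$$

The coordinates of $AY$ and $AY'$ have variance at most $2/k$. By the Gaussian tail bound, the event

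$$
\mathcal G=\{\|AY-\theta\|_\infty\le\varepsilon,\ \|AY'-\theta\|_\infty\le\varepsilon\}
$$

satisfies $P(\mathcal G^c)\le Cn^{-4}$. On $\mathcal G$, for all $j$,

$$
|\theta_j^c-\theta_j|\le|\tilde\theta_j-\theta_j|,\qquad |Y_j-m_j|\le|z_j|+2\varepsilon\le|z_j|+L^{-1}.
$$

The variables $\theta_j^c-\theta_j$ and $Y_j-m_j$ have fourth moments at most $C$, and $|\delta_j(y)|\le|y_j|$. Use the Cauchy–Schwarz inequality on $\mathcal G^c$. Jensen's inequality and Theorem 4(ii) then give, respectively,

$$
E(m_j-\theta_j)^2\le E(\tilde\theta_j-\theta_j)^2+Cn^{-2},\qquad
E(\hat\theta_j-m_j)^2\le CL^{21}e^{-\Gamma L}+Cn^{-2}.
$$

Finally, the average of $E(\tilde\theta_j-\theta_j)^2$ over the cells of $I$ is at most $R(\tilde f,f;I)$. Minkowski's inequality and (23) give (12). □

PROOF OF COROLLARY 1. An $L$-safe estimator is also safe for every larger $L$. In (i) we may therefore take $L_n=\lfloor\tau\log n\rfloor$ with $0<\tau<\tau_\alpha$.

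Fix a continuous $f$, and for $t\in\mathbb R^n$ add to $f$ the step function with values $t_i$. This does not change the law of $U$. The cell means of $\hat f_n-f$ thus form a randomized estimator of $t$ from an observation with law $N(t,I_n)$. By (4), it satisfies the assumption of Lemma 3 with $\beta=1+\|f-\bar f\|_\infty^2\to1$. Hence

$$
R(\hat f_n,f;[0,1])\ge n^{-\Gamma\tau+o(1)},
$$

and $\Gamma\tau<2\alpha/(2\alpha+1)$.

For (ii), choose $\tau>\tau_\alpha$ smaller than both $7$ and $\liminf L_n/\log n$. Apply Theorem 5 with $L=\lceil\tau\log n\rceil$ to a rate optimal $\tilde f$. The remainder in (12) is $o(n^{-\alpha/(2\alpha+1)})$. □

PROOF OF COROLLARY 2. Let $\tilde f$ be BlockJS, built on a wavelet of regularity at least $r$. Theorem 4 of Cai and Low (2005) states that BlockJS satisfies (14). Apply Theorem 5 with $L=\lceil6.6\log n\rceil$. Since $6.6\,\Gamma>1$, the remainder in (12) is $o(n^{-\alpha/(2\alpha+1)})$ for every $\alpha$.

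It remains to pass from grid intervals to $I=[x_0-c_n,x_0+c_n]$. Let $I^+$ be the union of the cells meeting $I$, and let $\ell$ be their number. Each cell carries at most a fraction $3/\ell$ of $I$, and $\hat f-\bar f$ is constant on cells. Hence

$$
R(\hat f,f;I)\le6R(\hat f,f;I^+)+2\|f-\bar f\|_\infty^2 .
$$

The interval $I'$ with center $x_0$ and radius $c_n+1/n$ contains $I^+$, and $|I'|\le3|I^+|$. So $R(\tilde f,f;I^+)\le3R(\tilde f,f;I')$. Replacing $(n,c_n)$ by $(n',c_n+1/n)$ changes $d_n$ to $d_n(1+o(1))+o(1)$, which affects none of the three cases. □

PROOF OF PROPOSITION 1. By Lemma 3 and Theorem 1, only the upper bound for $\beta>1$ is needed. Take $B=\{1,\dots,n\}$ and $\lambda=1+\beta-H/L$, which is at least $2$ for large $L$. Let $\hat\theta_i=(1-q_i^B)Y_i$.

Lemma 2(i) gives $D_i=q_i^B(y_i^2-2)$. This is the coordinatewise form of an identity of Leung and Barron (2006). By Lemma 2(ii), for $W\in\mathcal W$,

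$$
\sum_{i\in W}D_i\le H+(\lambda-2)|W|\le(\beta-1)|W|,
$$

so the constraint holds.

Put $a=2\beta/(1+\beta)\in(1,2)$. At $\theta=0$, for $V\ni i$,

$$
E\,z_i^2e^{ax(V)/4}=(1+\beta)\exp\{-|V|(\Gamma(\beta)-aH/(4L))\}.
$$

Use $(1-q_i^B)^2\le(1-q_i^B)^a$, Lemma 2(iii), and Minkowski's inequality for the measure $z_i^2\,dP_0$. For large $L$,

$$
(E_0\hat\theta_i^2)^{1/a}\le\sum_{V\ni i,\ |V|\ge L}\big(E\,z_i^2e^{ax(V)/4}\big)^{1/a}\le CL\,e^{H/4-\Gamma(\beta)L/a}.
$$

Hence $E_0\hat\theta_i^2\le CL^{10}e^{-\Gamma(\beta)L}$. □

PROOF OF PROPOSITION 2. Choose $i$ uniformly, and then a uniform set $W\ni i$ of $L$ indices. Let $\theta$ equal $2$ on $W$ and $0$ elsewhere, and let $Q$ be the law of $(i,Y)$. The assumption gives $E_Q(\hat\theta_i-2)^2\le1$, so $E_Q\hat\theta_i\ge1$.

Let $P$ be the law under which $i$ is uniform and independent of $Y\sim N(0,I_n)$. Then $E_P(dQ/dP)^2=Ee^{4|W\cap W'|}$, where $W'$ is a conditionally independent copy of $W$ given $i$. The variable $|W\cap W'|-1$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable [Hoeffding (1963), Theorem 4]. Thus

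$$
E_P(dQ/dP)^2\le e^4\{1+(e^4-1)L/n\}^{L-1}\le\exp(4+e^4L^2/n).
$$

The Cauchy–Schwarz inequality gives $1\le n^{-1}E_0\|\hat\theta\|^2\cdot E_P(dQ/dP)^2$, as required. □
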